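\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathcal{I}}
\DeclareMathOperator*{\ave}{ave}

\title{Optimal estimation of the mean from discretely sampled functional data when the errors have no moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust location estimators for discretely sampled functional data tolerate measurement errors without moments, but in general they do not estimate the mean function when the curves are skewed. We determine the minimax rate for the mean itself. Each of $n$ curves, with a bounded second moment in the Sobolev space of order $r$, is observed at $m$ independent uniform points. The errors are independent of the curves, are marginally symmetric, and exceed a known level with probability at most $1/8$. Their law is unknown, may vary over time, and may exhibit arbitrary dependence up to a known range $\delta\in[0,1]$. With $q=\min(m,\lfloor 1/\delta\rfloor)$, we prove that the minimax integrated squared error is of exact order
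\[
n^{-1}+(nm)^{-2r/(2r+1)}+q^{-2r}\{\log(2q)/n\}^{1/2}
\]
for all $n$, $m$ and $\delta$. The last term is absent from the classical theory. For independent errors it creates a second phase transition, and for arbitrarily correlated errors it makes the rate $n^{-1/2}$ however densely the curves are sampled. We also obtain the exact order for curves with $p>2$ moments in the corresponding Sobolev space, provided that $p\neq 2r+1$.
\end{abstract}

\section{Introduction}
\label{sec:1}

Many studies produce one curve per subject, and the statistical analysis of such data is by now a well-developed field, see \citep{RS:2005, HE:2015}. The mean function $\mu(t)=\E\{X(t)\}$ of the underlying random curve $X$ has a special position in this field. It determines population totals, and covariances and principal components are defined relative to it. In practice it must be recovered from finitely many noisy measurements on each of $n$ curves.

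When the measurement errors have a finite variance, this problem is well understood. \citet{Yao:2005}, \citet{Li:2010} and \citet{Zhang:2016} studied local linear estimators for sparse and dense designs. \citet{Cai:2011} showed that, with $m$ random sampling points per curve and $r$ times differentiable curves, the minimax rate for the squared $\mathcal{L}^2$-error is
\begin{equation}
\label{eq:CY}
n^{-1}+(nm)^{-2r/(2r+1)},
\end{equation}
with a phase transition at $m\asymp n^{1/(2r)}$.

\citet{KVA:2023} set out to remove the moment conditions on the errors. They proved that M-type smoothing splines attain \eqref{eq:CY} even if the errors have no moments and are correlated within curves. Their theory has since been extended to penalized splines \citep{K:2025} and to multidimensional domains \citep{KNC:2026}. These results concern the function $\mu_\psi$ that solves $\E\{\psi(X(t)+\zeta(t)-\mu_\psi(t))\}=0$, where $\psi$ is the score function and $\zeta$ the error. As \citet{SY:2023} point out, $\mu_\psi=\mu$ is an additional assumption. For a bounded score it generally fails when the curves are skewed, even if the errors are symmetric. \citet{SY:2023} therefore treat the robust location as a parameter in its own right. In other models the mean can be recovered by letting the tuning constant of the loss diverge \citep{Sun:2020}, which requires moments of the observations. Moments can in turn be dispensed with if the whole observation is symmetric \citep{NST:2023}. Neither approach covers skewed curves that are measured with gross errors.

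This leaves a basic question open. If the errors are symmetric but have no moments, how well can the mean function be estimated, and is \eqref{eq:CY} still attainable? We answer this question for every sample size, sampling frequency and range of dependence of the errors. The rate \eqref{eq:CY} is not always attainable. A rare, tall and narrow peak of a curve contributes to the mean, but it cannot be told apart from a run of gross errors. The resulting loss adds a third term to \eqref{eq:CY}, and we show that nothing else is lost.

Our starting point is that independent symmetric noise leaves the phase of a characteristic function unchanged near the origin. \citet{DH:2016} used this fact for deconvolution with an unknown error law, and Fourier methods have also been used for location estimation under mean-shift contamination \citep{DIKL:2026}. We further borrow Richardson extrapolation, the reduction of robust regression to small bins \citep{BCZ:2008}, the method of \citet{Lepski:1990} and the median device of \citet{NY:1983}, see also \citep{HS:2016}. To reach the exact rate we add two ingredients. The frequency is lowered separately for each curve and location, according to the evidence for a peak in the neighbouring measurements, and a different frequency is used at each resolution level.

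We make three contributions. First, we construct an estimator of $\mu$ for errors that are symmetric and independent of the curves, with an unknown law that may change over time in an arbitrary manner. Second, we prove matching upper and lower bounds on the risk when the curves have $p\geq 2$ moments, $p\neq 2r+1$. Third, we deduce exactly when the classical rate survives. For independent errors it survives at every $m$ if $p>2r+1$, while for $p=2$ it requires $m$ to grow at a polynomial rate in $n$, which we identify.

\section{The family of sine-score estimators}
\label{sec:2}

Let $X_1,\ldots,X_n$ be independent copies of a process $X$ on $[0,1]$. We observe the sampling points $T_{ij}$ and
\begin{equation}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\zeta_{ij},\quad (j=1,\ldots,m;\ i=1,\ldots,n).
\end{equation}
The curves have $r\geq 1$ derivatives and $p\geq 2$ moments, and errors that are more than $\delta$ apart in time are independent. The precise conditions are given in Section~\ref{sec:3}. The number
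\[
q=\min(m,\lfloor 1/\delta\rfloor),
\]
with $q=m$ for $\delta=0$, is the effective number of independent errors on a curve. We divide $[0,1]$ into $q$ intervals of equal length, called cells, and estimate $\mu$ on each cell separately. Fix a cell $I$ and write $\|f\|_I^2=q\int_I f^2$. The supremum norm on a set $E$ is denoted by $\|\cdot\|_{\infty,E}$.

If $\zeta$ is symmetric with characteristic function $\varphi$, then
\[
\E\{\sin(v(x+\zeta))\}=\varphi(v)\sin(vx),\qquad \E\{\cos(v(x+\zeta))\}=\varphi(v)\cos(vx).
\]
The unknown $\varphi(v)$ thus cancels from a ratio of sine and cosine averages. Moreover, $\sin(vx)/v$ is close to $x$ as long as $v|x|$ is small. A small frequency $v$ gives a small bias but a variance of order $v^{-2}$. It therefore pays to subtract from each curve whatever can be predicted about it, and to lower the frequency only where the prediction is in doubt.

We make this prediction from the observations with $j\leq m/2$. For $k=1,\ldots,q$ let $I_k$ be a union of $k$ consecutive cells that contains $I$. Call a cell eligible if it is even-numbered and is neither $I$ nor adjacent to $I$. In each eligible cell retain the first observation of curve $i$ with $j\leq m/2$ that falls in it, if there is one. Let $P_{i,k}$ minimize $\sum\rho(Y_{ij}-f(T_{ij}))$ over polynomials $f$ of degree less than $r$, where the sum runs over the retained observations in $I_k$. Here $\rho$ is the Huber loss, with $\rho(0)=0$ and $\rho'(x)=\max\{-2,\min(x,2)\}$. Among several minimizers we take the one of least $\mathcal{L}^2$-norm. Put $\kappa=\lfloor q^{1/(6r+7)}\rfloor$, $\gamma=2r+2$ and
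\[
\widehat{k}_i=\min\left\{k\geq 1:\ \|P_{i,k'}-P_{i,\kappa}\|_{\infty,I}\leq 4(k')^{-1/4}\ \text{for all } k\leq k'\leq\kappa\right\},
\]
so that $\widehat k_i\leq\kappa$. The \emph{pilot} $P_i$ and the \emph{scale} $S_i$ of curve $i$ are
\begin{equation}
\label{eq:pilot}
(P_i,S_i)=\begin{cases}(P_{i,\kappa},\ \widehat{k}_i^{\,\gamma}), & \|P_{i,\kappa}\|_{\infty,I}\leq q^{\gamma},\\ (0,\ q^{\gamma}), & \text{otherwise.}\end{cases}
\end{equation}
The scale is large when a long run of neighbouring measurements disagrees with the pilot, which errors alone rarely bring about.

The observations with $j>m/2$ are used to correct the pilot. For an interval $B\subset I$ of length $|B|$ and a function $f$, define the local average
\[
A_{i,B}[f]=\frac{1}{\lceil m/2\rceil\,|B|}\sum_{j>m/2}\Ind(T_{ij}\in B)\,f\left(Y_{ij}-P_i(T_{ij})\right).
\]
Suppose that $2N$ curves are available. Let $J$ be the largest power of two not exceeding $N^{1/2}$ and divide $I$ into $J$ bins of equal length. With the weights $W_i=S_i^{1-p}$, the last $N$ curves provide for each bin $B$ the normalizing factors
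\[
\widehat{g}_B(v)=\frac{\widehat W}{\max\{\widehat C_B(v),\widehat W/4\}},\quad\text{where}\quad \widehat W=\frac1N\sum_{i=N+1}^{2N}W_i,\quad \widehat C_B(v)=\frac1N\sum_{i=N+1}^{2N}W_iA_{i,B}[\cos(v\,\cdot)].
\]
Let $K=\lceil 4rp(6r+7)\rceil$ and $a_k=(-1)^{k-1}\binom{K}{k}$. We define the sine score and the raw estimate at frequency $u>0$ by
\begin{equation}
\label{eq:raw}
\widehat\psi_{v,B}(z)=\sum_{k=1}^K a_k\,\widehat g_B(kv)\frac{\sin(kvz)}{kv},\qquad
\widehat F_u(t)=\frac1N\sum_{i=1}^N\left\{P_i(t)+A_{i,B}[\widehat\psi_{u/S_i,B}]\right\},\quad t\in B.
\end{equation}
The coefficients $a_k$ extrapolate from the frequencies $v,2v,\ldots,Kv$ to frequency zero.

It remains to smooth the raw estimates. Let $\Pi_l$ be the orthogonal projection in $\mathcal{L}^2(I)$ onto the functions that are polynomials of degree less than $r$ on each of $2^l$ equal subintervals, and let $\Pi_{-1}=0$. For a tuning parameter $\tau>0$, which stands for the roughness of the curves near $I$, put
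\[
s=\min(r,\lfloor p\rfloor),\qquad V_l=\frac{1+2^lq/m}{N},\qquad u_l=\min\left\{u_0^*,\ \tau^{-1}(2^{2ls}V_l)^{1/(2p)}\right\},
\]
where $u_0^*$ is a small constant. Let $L$ be the largest integer with
\[
2^L\leq\max\left[1,\min\left\{J,(N\tau^2m/q)^{1/(2r+1)}\right\}\right].
\]
The sine-score estimator of $\mu$ on $I$ is
\begin{equation}
\label{eq:est}
\widetilde\mu_{\tau,N}=\sum_{l=0}^L(\Pi_l-\Pi_{l-1})\widehat F_{u_l}.
\end{equation}
Coarse features of $\mu$ are thus estimated with small frequencies and fine features with larger ones. We write $\widehat\mu_n$ for the estimator on $[0,1]$ that results when $\tau$ is selected in each cell by the rule of Section~\ref{sec:4}.

\section{Minimax properties}
\label{sec:3}

Let $\mathcal{W}^{r,p}([0,1])$ be the Sobolev space of functions whose $(r-1)$th derivative is absolutely continuous and whose $r$th derivative lies in $\mathcal{L}^p([0,1])$. For an integer $r\geq1$ and numbers $2\leq p<\infty$, $M>0$ and $\delta\in[0,1]$, let $\mathcal{P}$ be the class of models \eqref{eq:model} that satisfy the following assumptions.
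\begin{itemize}
\item[(A1)] The paths of $X$ lie in $\mathcal{W}^{r,p}([0,1])$ and $\E\{\|X\|_p^p+\|X^{(r)}\|_p^p\}\leq M^p$.
\item[(A2)] The $T_{ij}$ are independent, uniform on $[0,1]$ and independent of the curves.
\item[(A3)] There is a process $\{\zeta(t):t\in[0,1]\}$, whose finite-dimensional laws depend measurably on the time points, with the following property. Given all curves and sampling points, the vectors $(\zeta_{i1},\ldots,\zeta_{im})$ are independent, and the $i$th has the law of $(\zeta(t_1),\ldots,\zeta(t_m))$ at $t_j=T_{ij}$.
\item[(A4)] For every $t$, the law of $\zeta(t)$ is symmetric about zero and $\Pr(|\zeta(t)|>1)\leq 1/8$.
\item[(A5)] The restrictions of $\zeta$ to two finite sets at distance more than $\delta$ are independent.
\end{itemize}

For $p=2$, (A1) is the condition of \citet{Cai:2011}, with a bound on $\E\{\|X\|_2^2\}$ made explicit. No symmetry is required of the curves. The bound in (A4) only fixes the unit of measurement. It says nothing about the tails of the errors, which also need not have a density. Assumption (A5) means independent errors for $\delta=0$ and is vacuous for $\delta=1$. Unlike \citet{KVA:2023}, we require the errors to be symmetric and independent of the curves. This is what identifies the mean in our model, and it replaces their condition $\mu_\psi=\mu$.

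\begin{example}[Heavy tails]
Let $\zeta_{ij}=\sigma(T_{ij})e_{ij}$ with independent standard Cauchy or Slash variables $e_{ij}$. Then (A3)--(A5) hold with $\delta=0$ for every measurable $\sigma$ with $0\leq\sigma\leq 1/7$.
\end{example}

\begin{example}[Patches of outliers]
Divide $[0,1]$ into intervals of length at most $\delta$. On each of them, independently and with probability $1/8$, let $\zeta$ be an arbitrary function multiplied by a random sign, and let it be zero otherwise. Then (A4) and (A5) hold, whatever the size and shape of the patches.
\end{example}

\begin{example}[Skewed curves]
Let $X$ be a constant function, equal to $-3k$ with probability $2/3$ and to $6k$ otherwise, and let $|\zeta(t)|\leq k$. Then $\mu=0$, but the Huber score with tuning constant $k$ has $\E\{\psi_k(X(t)+\zeta(t))\}=-k/3$. Hence $\mu_\psi\neq\mu$ already for bounded curves and bounded symmetric errors.
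\end{example}

\subsection{The optimal rate}

Define
\begin{equation}
\label{eq:rate}
R_{n,m,\delta}=n^{-1}+(nm)^{-2r/(2r+1)}+\ell_q\,q^{-2r}n^{-(1-1/p)},\qquad
\ell_q=\begin{cases}\{\log(2q)\}^{1/2}, & p=2,\\ 1, & p>2.\end{cases}
\end{equation}
Throughout the paper, $c$ and $C$ denote positive constants that depend only on $r$, $p$ and $M$. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ if also $b\lesssim a$.

\begin{theorem}
\label{thm:upper}
Let $p\neq 2r+1$. The constants in the definition of $\widehat\mu_n$ can be chosen, depending only on $r$, $p$ and $M$, so that for all $n,m\geq1$ and $\delta\in[0,1]$,
\[
\sup_{\mathcal P}\E\{\|\widehat\mu_n-\mu\|_2^2\}\leq C R_{n,m,\delta}.
\]
\end{theorem}

For $p=2r+1$ the proof gives the same bound with the last term of \eqref{eq:rate} multiplied by $\log(2n)$. The next theorem shows that no estimator can improve on Theorem~\ref{thm:upper}.

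\begin{theorem}
\label{thm:lower}
For all $p\geq2$, $n,m\geq1$ and $\delta\in[0,1]$, every estimator $\check\mu$ satisfies
\[
\sup_{\mathcal P}\E\{\|\check\mu-\mu\|_2^2\}\geq c R_{n,m,\delta}.
\]
If the supremum is restricted to models with independent and identically distributed errors, it is at least $c\{n^{-1}+(nm)^{-2r/(2r+1)}+(15^mn)^{-(1-1/p)}\}$.
\end{theorem}

The third term of \eqref{eq:rate} has a simple interpretation. A peak of width $1/q$ is met by a bounded number of independent errors on average, so that it can be mistaken for them. If the peak has height $H$ and occurs with probability $\pi$, then (A1) permits $\pi H^p\asymp q^{-rp}$. A probability $\pi\asymp n^{-1/2}$ cannot be detected against the background of gross errors, and it moves the mean by $\pi H$. The square of this quantity is $q^{-2r}n^{-(1-1/p)}$. For $p=2$ the whole moment budget can equally well be spent at a single unknown location, and the search for this location costs the factor $\ell_q$.

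\subsection{Phase transitions}

We first consider independent errors. Here the two classical regimes are preceded by a third.

\begin{cor}
\label{cor:1}
Let $\delta=0$, $n\geq2$ and $m_*=\{n^{2r-1}(\log n)^{2r+1}\}^{1/(8r^2)}$. For $p=2$ the minimax risk over $\mathcal P$ is of order
\[
\begin{cases}
m^{-2r}\{\log(2m)/n\}^{1/2}, & m\leq m_*,\\
(nm)^{-2r/(2r+1)}, & m_*\leq m\leq n^{1/(2r)},\\
n^{-1}, & m\geq n^{1/(2r)}.
\end{cases}
\]
For $p>2r+1$ it is of order \eqref{eq:CY} for every $m\geq1$. For $2\leq p<2r+1$ and fixed $m$ it is of order $n^{-(1-1/p)}$, with constants depending on $m$, also when the errors are required to be identically distributed.
\end{cor}

With enough moments of the curves, the moments of independent errors can thus be given up at no cost in the rate, even with one measurement per curve. With only two moments and a bounded number of measurements, the rate is $n^{-1/2}$ whatever the value of $r$. In this first regime additional measurements are unusually valuable. Up to a logarithm the risk falls like $m^{-2r}$, as opposed to $m^{-2r/(2r+1)}$.

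Correlation within curves does not affect the rate in the theory of \citet{KVA:2023}. For the mean function under errors without moments, its effect is substantial.

\begin{cor}
\label{cor:2}
Let $p=2$ and let $m$ and $\delta$ depend on $n$. As $n\to\infty$, the minimax risk over $\mathcal P$ is $O(n^{-1})$ if and only if $n^{1/(2r)}=O(m)$ and $\delta=O\{(n\log n)^{-1/(4r)}\}$. For $\delta=1$ it is of order $n^{-1/2}$ for every $m$.
\end{cor}

\section{Computation and tuning parameter selection}
\label{sec:4}

Assumption (A1) controls the roughness of the curves only on average over $[0,1]$. The appropriate value of $\tau$ therefore differs between cells and has to be learned from the data. Let $\bar\tau\geq1$ and $C_*$ be large constants, and put
\[
\mathcal R(\tau,N)=N^{-1}+\tau^{2/(2r+1)}(Nm/q)^{-2r/(2r+1)}+\tau^2N^{-(1-1/p)}.
\]
For $j=0,1,\ldots$ define
\[
\tau_j=\min(2^jq^{-r},\bar\tau),\qquad N_j=\left\lfloor\frac{n}{64(j+1)}\right\rfloor,\qquad d_j^2=C_*\,\mathcal R\left(\tau_j,\frac{n}{j+1}\right).
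\]
If $N_j=0$, set $f_j=0$. Otherwise compute $\widetilde\mu_{\tau_j,N_j}$ on each of $32(j+1)$ disjoint groups of $2N_j$ curves. For each of these estimates find the smallest closed $\|\cdot\|_I$-ball around it that contains more than half of them, and let $f_j$ be an estimate with the smallest such ball. Finally, on $I$ we set
\begin{equation}
\label{eq:lepski}
\widehat\mu_n=f_{\widehat\jmath},\qquad \widehat\jmath=\min\left\{j:\ \|f_j-f_{j'}\|_I\leq 2d_{j'}\ \text{for all } j'\geq j\right\}.
\end{equation}
Only finitely many $f_j$ are non-zero. The computation consists of Huber regressions with $r$ parameters, averages of sines and cosines, and projections onto piecewise polynomials. The estimator depends on $r$, $p$, $M$, $\delta$ and the unit fixed in (A4), but on no other feature of the two laws. Its constants, $K$ in particular, were chosen to keep the proofs short, and we make no claim about its performance in small samples.

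\section{Concluding remarks}

We have determined the cost of estimating the mean function, rather than a robust substitute for it, when the errors have no moments. The cost is a single additional term, governed by the moments of the curves and the effective number of independent errors per curve.

Several questions remain. For $\delta=0$ and growing $m$, our least favourable errors have a law that varies over time. For identically distributed errors and $p=2$, our bounds match when $m$ is bounded or $m\geq m_*$, but we do not know the rate in between. The logarithmic factor at $p=2r+1$ is also open, as is adaptation to unknown $r$, $p$ and $\delta$. We have not treated common designs. Finally, independent errors cancel from the ratio of a joint characteristic function to the product of its marginals. This suggests that the covariance function of the curves could be studied in a similar way.

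\section{Appendix: Proofs of the theoretical results}

Until the proof of Theorem~\ref{thm:upper} we fix a cell $I$ and drop the curve index where possible. We write $\ave_E$ for the Lebesgue average over a set $E$. The roughness of $X$ near $I$ is measured by
\[
\Lambda=q^{-r}\Big\{1+\|X\|_\infty^p+\sum_{k=1}^qk^{-2}\ave_{I_k}|X^{(r)}|^p\Big\}^{1/p},\qquad \tau_I=(\E\{\Lambda^p\})^{1/p}.
\]
By the Sobolev embedding, $\E\{\|X\|_\infty^p\}\lesssim1$. For fixed $k$ and varying $I$, each point lies in at most $2k$ of the windows $I_k$. Hence
\begin{equation}
\label{eq:tau}
\tau_I\geq q^{-r},\qquad \frac1q\sum_I\tau_I^p\lesssim q^{-rp},\qquad \tau_I^2\lesssim q^{2/p-2r}\leq q^{-1}.
\end{equation}
We choose the constant $\bar\tau$ so that $\tau_I\leq\bar\tau$ always holds. The Taylor polynomial $P_k^*$ of $X$ of degree $r-1$ at the left endpoint of $I_k$ satisfies
\begin{equation}
\label{eq:taylor}
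\|X-P_k^*\|_{\infty,I_k}\leq (k/q)^r\ave_{I_k}|X^{(r)}|\leq k^{r+1}\Lambda.
\end{equation}

The first two lemmas concern the pilot and the scale.

\begin{lemma}
\label{lem:huber}
There is a constant $C_0$ such that, for all $k\leq q$,
\[
\Pr\left(\|P_k-X\|_{\infty,I_k}>C_0k^{r+1}\Lambda+k^{-1/4}\ \big|\ X\right)\leq C\exp(-ck^{1/2}).
\]
\end{lemma}

\begin{proof}
We may assume that $k$ exceeds a large constant, so that $\lfloor m/2\rfloor\geq q/3$. Let $\mathcal S$ be the set of polynomials of degree less than $r$ with supremum norm one on $I_k$. By Markov's inequality for polynomials, each $f\in\mathcal S$ satisfies $|f|\geq1/2$ on a subinterval of $I_k$ of length $|I_k|/(4r^2)$. This subinterval contains $w=\lfloor k/(16r^2)\rfloor$ successive eligible cells.

A given set of $w'$ cells contains none of the first $\lfloor m/2\rfloor$ sampling points with probability at most $e^{-w'/3}$. The probability that at most $\alpha w$ out of $w$ given cells are occupied is therefore at most $\binom{w}{\lfloor\alpha w\rfloor}e^{-(1-\alpha)w/3}\leq e^{-cw}$, if $\alpha$ is a small constant. There are at most $k$ groups of $w$ successive eligible cells in $I_k$. Hence, outside an event of probability $Ce^{-ck}$, every $f\in\mathcal S$ satisfies $|f|\geq1/2$ at no fewer than $ck$ retained points. Condition on $X$ and on such a design. There are at most $k$ retained points in $I_k$ and they are more than $\delta$ apart, so their errors are independent by (A5).

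Put $\Gamma_t(x)=\E\{\rho(\zeta(t)-x)-\rho(\zeta(t))\}$. By (A4) this function is even and convex, with $|\Gamma_t'|\leq2$ and $\Gamma_t''\leq1$, and $\Gamma_t''\geq7/8$ on $(-1,1)$. Thus $\Gamma_t(x)\asymp\omega(x):=\min(x^2,|x|)$ uniformly in $t$. Write $e=k^{r+1}\Lambda$, $a=(C_0-1)e+k^{-1/4}$ and $g=X-P_k^*$. For $f\in\mathcal S$ consider the sum over the retained points in $I_k$,
\[
Z(f)=\sum_j\left[\rho\{\zeta_j+g(T_j)-af(T_j)\}-\rho\{\zeta_j+g(T_j)\}\right].
\]
If $C_0\geq5$, then \eqref{eq:taylor} gives $|af-g|\geq a/4$ wherever $|f|\geq1/2$. Moreover, $\omega(e)\leq\omega(a)/(C_0-1)$, because $\omega(x)/x$ is non-decreasing for $x>0$. For large $C_0$ it follows that
\[
\E\{Z(f)\}\geq ck\,\omega(a)-Ck\,\omega(e)\geq c_1k\,\omega(a)\geq c_1ak^{3/4}
\]
with a constant $c_1>0$. The summands are bounded by $2a$, so Hoeffding's inequality yields $\Pr(Z(f)<c_1ak^{3/4}/2)\leq\exp(-ck^{1/2})$. The map $f\mapsto Z(f)$ is Lipschitz with constant $2ak$. A union bound over a net of $\mathcal S$ with mesh $c_1k^{-1/4}/8$ and cardinality $O(k^{r/4})$ shows that $\inf_{\mathcal S}Z>0$ outside an event of probability $C\exp(-ck^{1/2})$. If $\inf_{\mathcal S}Z>0$, then $\|P_k-P_k^*\|_{\infty,I_k}\leq a$ by convexity, and the claim follows from \eqref{eq:taylor}.
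\end{proof}

Let $D=X-P$ and $\Phi(x)=\min(x^p,x^K)$ for $x\geq0$. We shall use that $\Phi(x+y)\lesssim\Phi(x)+\Phi(y)$, that $\Phi(Cx)\lesssim\Phi(x)$, and that $\Phi(vx)\leq v^p\Phi(x)$ for $v\leq1$.

\begin{lemma}
\label{lem:pilot}
The pair \eqref{eq:pilot} satisfies
\[
\text{(a)}\quad \E\{S^2+\|P\|_{\infty,I}^2\}\lesssim1,\qquad\qquad \text{(b)}\quad\E\{S^{1-p}\Phi(\|D\|_{\infty,I})\}\lesssim\tau_I^p.
\]
\end{lemma}

\begin{proof}
Let $k_0$ be the largest $k\leq\kappa$ for which the event in Lemma~\ref{lem:huber} occurs, with $k_0=0$ if there is none. Given $X$, each moment of $k_0$ is bounded by a constant. Furthermore, $\Pr(k_0=\kappa\,|\,X)$ is bounded by a constant multiple of any fixed negative power of $q$. We say that the pilot is discarded in the second case of \eqref{eq:pilot}.

(a) Both $S$ and $\|P\|_{\infty,I}$ are at most $q^\gamma$, so the event $\{k_0=\kappa\}$ contributes $O(1)$. Outside this event,
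\[
\|P_\kappa\|_{\infty,I}\leq\|X\|_\infty+C_0\kappa^{r+1}\Lambda+1,
\]
and the right-hand side has a bounded second moment by \eqref{eq:tau}. This bounds $\|P\|_{\infty,I}$, and it also bounds $S$ when the pilot is discarded. It remains to bound $\E\{\widehat k^{2\gamma}\}$. If $C_0\kappa^{r+1}\Lambda\leq\kappa^{-1/4}$, then $\|P_k-X\|_{\infty,I}\leq2k^{-1/4}$ for $k_0<k\leq\kappa$, so that $\widehat k\leq k_0+1$. By Markov's inequality and \eqref{eq:tau},
\[
\E\{\widehat k^{2\gamma}\}\lesssim1+\kappa^{2\gamma}\kappa^{2r+5/2}\tau_I^2\lesssim 1+\kappa^{6r+7}/q\lesssim1.
\]

(b) Note that $\gamma(p-1)\geq(r+1)p$. If the pilot is discarded, then $D=X$ and $S^{1-p}\Phi(\|D\|_{\infty,I})\leq q^{-rp}\|X\|_\infty^p\leq\Lambda^p$. Since always $\|D\|_{\infty,I}\leq\|X\|_\infty+q^\gamma$, the event $\{k_0=\kappa\}$ contributes $O(q^{-rp})$. In the remaining case $P=P_\kappa$ and $k_1:=\max(k_0+1,\widehat k)\leq\kappa$. For every $k\in[k_1,\kappa]$ we then have
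\[
\|D\|_{\infty,I}\leq\|X-P_k\|_{\infty,I}+\|P_k-P_\kappa\|_{\infty,I}\leq C_0k^{r+1}\Lambda+5k^{-1/4}.
\]
Put $\theta=1/(4r+5)$ and take for $k$ the point of $[k_1,\kappa]$ nearest to $\lceil\Lambda^{-4\theta}\rceil$. This gives
\[
\|D\|_{\infty,I}\lesssim k_1^{r+1}\Lambda+\Lambda^\theta+\kappa^{-1/4}.
\]
By the choice of $K$ we have $\Phi(\Lambda^\theta)\leq\Lambda^p$ and $\Phi(\kappa^{-1/4})\lesssim q^{-rp}\leq\Lambda^p$. Since $k_1\leq(k_0+1)\widehat k$ and $\widehat k^{(r+1)p}\leq S^{p-1}$, we conclude that
\[
S^{1-p}\Phi(\|D\|_{\infty,I})\lesssim(k_0+1)^{(r+1)p}\Lambda^p.
\]
Taking expectations, first conditionally on $X$, completes the proof.
\end{proof}

From now on we identify $I$ with $[0,1]$ by an affine map. Derivatives and supremum norms refer to the new variable, and $\|\cdot\|_I$ becomes the usual $\mathcal{L}^2$-norm. Write $D=(X-P_1^*)+(P_1^*-P)$ and use the equivalence of norms on polynomials to obtain
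\begin{equation}
\label{eq:der}
\max_{j<r}\|D^{(j)}\|_\infty\lesssim\|D\|_\infty+\Lambda,\qquad\|D^{(r)}\|_p=\|X^{(r)}\|_p\leq\Lambda.
\end{equation}
In particular, $\E\{\|D\|_\infty^2+\|D'\|_I^2\}\lesssim1$ and $\|\mu^{(r)}\|_I\leq\tau_I$.

The pair $(P,S)$ is a function of $X$, of the points $T_j$ with $j\leq m/2$, and of the errors at those among them that are more than $\delta$ away from $I$. By (A2), (A3) and (A5), the points $T_j$ with $j>m/2$ are independent of $(X,P,S)$. For such $j$, given $(X,P,S)$ and $T_j=t\in I$, the error $\zeta_j$ has the law of $\zeta(t)$. With $\varphi_t(v)=\E\{\cos(v\zeta(t))\}$, symmetry therefore gives
\begin{equation}
\label{eq:cond}
\E\{A_B[\sin(v\,\cdot)]\,|\,X,P,S\}=\ave_{t\in B}\varphi_t(v)\sin(vD(t)),
\end{equation}
and the same identity holds with cosines.

Let $W=S^{1-p}\leq1$. By Jensen's inequality and Lemma~\ref{lem:pilot}, $\E\{W\}\geq c$. Define the weighted expectation $\E^*\{\cdot\}=\E\{W\cdot\}/\E\{W\}$ and $\chi(v,t)=\E^*\{\cos(vD(t))\}$. Since $\E^*\{\|D\|_\infty\}\lesssim1$ and (A4) holds, we can choose the constant $u_0^*\leq1$ so that
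\begin{equation}
\label{eq:low}
\varphi_t(v)\geq2/3\quad\text{and}\quad\chi(v,t)\geq3/4\qquad\text{for all } t \text{ and } 0\leq v\leq Ku_0^*.
\end{equation}
The leading part of the bias of $\widehat F_u$ will turn out to be
\[
b_u(t)=\E\{G_{u/S}(D(t),t)\},\qquad\text{where}\quad G_v(x,t)=\sum_{k=1}^Ka_k\frac{\sin(kvx)}{kv\,\chi(kv,t)}-x.
\]
The next lemma shows that $b_u$ is both small and smooth.

\begin{lemma}
\label{lem:bias}
For $0<u\leq u_0^*$ and $\tau_I\leq\tau\leq\bar\tau$ we have $\|b_u\|_I+\|b_u^{(s)}\|_I\lesssim u^{p-1}\tau^p$.
\end{lemma}

\begin{proof}
The scale takes finitely many values, the pilot is bounded and $s\leq\min(r,p)$. Products of at most $s$ derivatives of $D$ are therefore integrable, and by Fubini's theorem the weak derivatives of $\chi(v,\cdot)$ and $b_u$ up to order $s$ may be computed under the expectations. At almost every $t$ they depend only on the joint law of $S$ and $D(t),\ldots,D^{(s)}(t)$. Fix such a $t$. When computing derivatives at $t$ we may replace $D$ by its Taylor polynomial of degree $s$ at $t$.

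Put $\vartheta(t)=(\E\{|D^{(r)}(t)|^p\})^{1/p}$, so that $\|\vartheta\|_I\leq\tau$ by \eqref{eq:der}. Define the number $\lambda\in(0,1]$ by $\lambda^{-r}=1+\vartheta(t)/\tau$. Let $\partial^j$ denote $\lambda^j$ times the $j$th time derivative at $t$, and let $U=\max_{0\leq j\leq s}|\partial^jD|$. By \eqref{eq:der}, $U\lesssim\|D\|_\infty+\Lambda+\lambda^r|D^{(r)}(t)|$, and the last term has $p$th moment at most $\tau^p$. Lemma~\ref{lem:pilot} now gives
\begin{equation}
\label{eq:U}
\E\{S^{1-p}\Phi(U)\}\lesssim\tau^p,\qquad\E^*\{\Phi(U)\}\lesssim\tau^p.
\end{equation}

Fix $v\leq u_0^*$ and put $\eta=(v\tau)^p\lesssim1$, so that $\E^*\{\Phi(vU)\}\lesssim\eta$. Let $\widetilde D=D\,\Ind(vU\leq1/K)$ and, for $z\in[0,K]$, let $\widetilde\chi(z,\cdot)=\E^*\{\cos(zv\widetilde D(\cdot))\}$. Then $\widetilde\chi(z,t)\geq\cos1>1/2$. For $0\leq i\leq K$ and $0\leq j\leq s$, H\"older's inequality yields
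\[
|\partial_z^i\partial^j\widetilde\chi|\lesssim\E^*\{(vU)^i\,\Ind(vU\leq1/K)\}\lesssim\eta^{i/K}\quad(i\geq1),\qquad|\partial^j\widetilde\chi|\lesssim1.
\]
By the Leibniz rule, $f=1/\widetilde\chi$ also satisfies $|\partial_z^i\partial^jf|\lesssim\eta^{i/K}$. Furthermore, for $k=1,\ldots,K$,
\[
|\partial^j\{\chi(kv,\cdot)-\widetilde\chi(k,\cdot)\}|\lesssim\E^*\left[\{1+(vU)^s\}\,\Ind(vU>1/K)\right]\lesssim\eta.
\]
In view of \eqref{eq:low}, it follows that
\begin{equation}
\label{eq:recip}
|\partial^j\{1/\chi(kv,\cdot)\}|\lesssim1,\qquad|\partial^j\{1/\chi(kv,\cdot)-f(k,\cdot)\}|\lesssim\eta.
\end{equation}

Now let $d$ be a fixed smooth function and $y=v\max_{j\leq s}|\partial^jd|$. We claim that
\begin{equation}
\label{eq:G}
v\,|\partial^j\{G_v(d(\cdot),\cdot)\}|\lesssim\Phi(y)+\eta,\qquad0\leq j\leq s.
\end{equation}
If $y>1$, the chain rule and \eqref{eq:recip} bound the left-hand side by $Cy^s\leq Cy^p$. If $y\leq1$, then by \eqref{eq:recip} we may replace $1/\chi(kv,\cdot)$ by $f(k,\cdot)$ at the cost of $O(\eta)$. After this replacement $vG_v$ becomes
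\[
\sum_{k=1}^Ka_k\Psi(k)-\Psi(0),\qquad\text{where}\quad\Psi(z)=f(z,\cdot)\frac{\sin(zvd)}{z}=f(z,\cdot)\,vd\int_0^1\cos(xzvd)\,\mathrm{d}x.
\]
Up to its sign, this is the $K$th forward difference of $\Psi$ at zero. Its derivative $\partial^j$ is therefore bounded by
\[
\sup_{0\leq z\leq K}|\partial_z^K\partial^j\Psi|\lesssim\sum_{i=0}^Ky^{i+1}\eta^{(K-i)/K}\lesssim y^K+\eta,
\]
which proves \eqref{eq:G}.

Apply \eqref{eq:G} with $d=D$ and $v=u/S$, and take expectations. By \eqref{eq:U},
\[
\lambda^j|b_u^{(j)}(t)|\lesssim\E\left[(u/S)^{p-1}\{\Phi(U)+\tau^p\}\right]\lesssim u^{p-1}\tau^p,\qquad0\leq j\leq s.
\]
Since $\lambda^{-j}\leq1+\vartheta(t)/\tau$ and $\|1+\vartheta/\tau\|_I\leq2$, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:var}
For $0<u\leq u_0^*$ and $1\leq2^l\leq J$ we have $\E\{\|\Pi_l(\widehat F_u-\mu-b_u)\|_I^2\}\lesssim V_l/u^2$.
\end{lemma}

\begin{proof}
We start with a bound for one curve. On each of the $2^l$ dyadic subintervals $E$ we have $|\Pi_lf|\lesssim\ave_E|f|$. The average of $A_B[1]$ over the bins $B\subset E$ is $A_E[1]$. This is a binomial variable divided by its mean, and that mean is at least $m/(2^{l+1}q)$. Hence any random step function $f$ with $|f|\leq1+A_B[1]$ on each bin $B$ satisfies
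\begin{equation}
\label{eq:count}
\E\{\|\Pi_lf\|_I^2\,|\,X,P,S\}\lesssim1+2^lq/m=NV_l.
\end{equation}
Similarly, $\E\{A_B[1]^2\}\lesssim J$ and $\E\{A_B[1]^4\}\lesssim J^3$ for each bin.

For $0<w\leq Ku_0^*$ put
\[
h_B(w)=\ave_{x\in B}\varphi_x(w)\frac{\sin(wD(x))}{w},\qquad g_B(w)=\Big\{\ave_{x\in B}\varphi_x(w)\chi(w,x)\Big\}^{-1}.
\]
Then $|h_B(w)|\leq\|D\|_\infty$, and $1\leq g_B(w)\leq2$ by \eqref{eq:low}. By \eqref{eq:cond}, the expectation of $\widehat F_u$ given the last $N$ curves is
\[
\bar F(t)=\E\{P(t)\}+\E_{S,D}\Big\{\sum_{k=1}^Ka_k\,\widehat g_B(ku/S)\,h_B(ku/S)\Big\},\qquad t\in B,
\]
where $\E_{S,D}$ integrates over an independent copy of $(S,D)$. Let $F^\circ$ be the same function with $g_B$ in place of $\widehat g_B$. We bound $\widehat F_u-\bar F$, $\bar F-F^\circ$ and $F^\circ-\mu-b_u$ in turn.

Given the last $N$ curves, $\widehat F_u$ is an average of $N$ independent and identically distributed functions. Since $0<\widehat g_B\leq4$, we have $|\widehat\psi_{u/S,B}|\lesssim S/u$. By \eqref{eq:count} and Lemma~\ref{lem:pilot},
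\[
\E\{\|\Pi_l(\widehat F_u-\bar F)\|_I^2\}\lesssim N^{-1}\E\{\|P\|_\infty^2\}+V_l\,\E\{S^2\}/u^2\lesssim V_l/u^2.
\]

Next fix $w$ and put $C_B=\E\{\widehat C_B(w)\}=\E\{W\}/g_B(w)\geq\E\{W\}/2$. The function $(x,y)\mapsto x/\max(y,x/4)$ is bounded for $x>0$. It equals $x/y$ on a ball of constant radius around $(\E\{W\},C_B)$. A Taylor expansion therefore gives
\[
\widehat g_B(w)-g_B(w)=\frac1N\sum_{i=N+1}^{2N}\frac{W_i\{1-g_B(w)A_{i,B}[\cos(w\,\cdot)]\}}{C_B}+\varrho_B,
\]
with $|\varrho_B|\lesssim|\widehat C_B(w)-C_B|^2+|\widehat W-\E\{W\}|^2$. The formula for the fourth moment of a sample mean yields $\E\{\varrho_B^2\}\lesssim J^2/N^2+J^3/N^3\lesssim N^{-1}$. The summands of the linear term are independent, centred and bounded by $C(1+A_{i,B}[1])$. Regard $g$, $\widehat g$ and $h$ as step functions. For a fixed value of the independent copy of $(S,D)$, \eqref{eq:count} then shows that
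\[
\E\left[\|\Pi_l\{(\widehat g(w)-g(w))h(w)\}\|_I^2\right]\lesssim\|D\|_\infty^2V_l.
\]
Taking $w=ku/S$ and using Jensen's inequality, we obtain $\E\{\|\Pi_l(\bar F-F^\circ)\|_I^2\}\lesssim V_l$.

Finally, let $o_B=\int_B|D'|$ and $\bar\varphi=\ave_{x\in B}\varphi_x(w)$. For $t\in B$,
\[
\Big|h_B(w)-\bar\varphi\,\frac{\sin(wD(t))}{w}\Big|\leq o_B,\qquad\Big|\frac1{g_B(w)}-\bar\varphi\,\chi(w,t)\Big|\leq w\,\E^*\{o_B\}.
\]
The factor $\bar\varphi$ cancels in the ratio, and by \eqref{eq:low},
\[
\Big|g_B(w)h_B(w)-\frac{\sin(wD(t))}{w\,\chi(w,t)}\Big|\lesssim o_B+\E\{o_B\}.
\]
Since $\mu=\E\{P\}+\E\{D\}$, we get $|F^\circ-\mu-b_u|\lesssim\E\{o_B\}$ on $B$. By the Schwarz inequality,
\[
\|F^\circ-\mu-b_u\|_I^2\lesssim J^{-2}\E\{\|D'\|_I^2\}\lesssim N^{-1}.
\]
The three bounds together prove the lemma.
\end{proof}

\begin{lemma}
\label{lem:cell}
If $p\neq2r+1$ and $\tau_I\leq\tau\leq\bar\tau$, then $\E\{\|\widetilde\mu_{\tau,N}-\mu\|_I^2\}\lesssim\mathcal R(\tau,N)$.
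\end{lemma}

\begin{proof}
Write $\Delta_l=\Pi_l-\Pi_{l-1}$, $\nu=m/q\geq1$ and $\Xi=(N\nu\tau^2)^{1/(2r+1)}$. The second term of $\mathcal R(\tau,N)$ equals $\Xi/(N\nu)=\tau^2\Xi^{-2r}$. By orthogonality,
\[
\|\widetilde\mu_{\tau,N}-\mu\|_I^2\leq\|\mu-\Pi_L\mu\|_I^2+2\sum_{l=0}^L\|\Delta_lb_{u_l}\|_I^2+2\sum_{l=0}^L\|\Delta_l(\widehat F_{u_l}-\mu-b_{u_l})\|_I^2.
\]
Taylor's formula gives $\|f-\Pi_lf\|_I\lesssim2^{-lj}\|f^{(j)}\|_I$ for $1\leq j\leq r$. The first term on the right is thus at most $C\tau^2(\Xi^{-2r}+J^{-2r})\lesssim\mathcal R(\tau,N)$.

Put $e_l=\tau^2V_l^{1-1/p}2^{-2ls/p}$. Lemma~\ref{lem:bias} and the definition of $u_l$ give
\[
\|\Delta_lb_{u_l}\|_I^2\lesssim2^{-2ls}u_l^{2p-2}\tau^{2p}\leq e_l.
\]
In the last sum, a level with $u_l<u_0^*$ has expectation at most $CV_l/u_l^2=Ce_l$ by Lemma~\ref{lem:var}. The other levels all use the frequency $u_0^*$. By orthogonality and Lemma~\ref{lem:var} with $l=L$, their total expectation is at most $CV_L\lesssim N^{-1}+\Xi/(N\nu)$. It remains to bound
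\begin{equation}
\label{eq:sum}
\sum_{l=0}^Le_l\lesssim\tau^2N^{-(1-1/p)}+\tau^2(N\nu)^{-(1-1/p)}\sum_{l=0}^L2^{l(p-1-2s)/p}.
\end{equation}
If $p<2r+1$, then $2s+1>p$ and the last sum is bounded. It is also bounded if $L=0$. If $p>2r+1$ and $L\geq1$, then $s=r$ and $2^L\leq\Xi$. The last term of \eqref{eq:sum} is then at most a constant multiple of
\[
\tau^2(N\nu)^{-(1-1/p)}\,\Xi^{1-(2r+1)/p}=\tau^{2-2/p}\,\Xi/(N\nu)\lesssim\Xi/(N\nu).\qedhere
\]
\end{proof}

For $p=2r+1$ the last sum in \eqref{eq:sum} equals $L+1\lesssim\log(2n)$. This is the only place where $p\neq2r+1$ is used, and it accounts for the remark after Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $I$ and let $j_I$ be the smallest $j\geq0$ with $2^jq^{-r}\geq\tau_I$. Call $j$ good if $\|f_j-\mu\|_I\leq d_j$. If $N_j=0$, then $d_j^2\geq C_*/64$, so $j$ is good for large $C_*$, because $\|\mu\|_\infty\lesssim1$.

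Suppose that $j\geq j_I$ and $N_j\geq1$. Then $\tau_j\geq\tau_I$ and $N_j\geq n/\{128(j+1)\}$. By Lemma~\ref{lem:cell} and Markov's inequality, for large $C_*$ each of the $32(j+1)$ independent estimates lies within $d_j/3$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-4(j+1)}$. In that case the ball around $f_j$ has radius at most $2d_j/3$ and contains one of these estimates, so that $j$ is good.

Let $j^\circ$ be the smallest $j\geq j_I$ such that all indices from $j$ onwards are good. The $d_j$ are non-decreasing, so \eqref{eq:lepski} gives $\widehat\jmath\leq j^\circ$ and $\|\widehat\mu_n-\mu\|_I\leq3d_{j^\circ}$. If $j^\circ=j+1>j_I$, then $j$ is not good. Since $d_{j+1}^2\leq8d_j^2$, we obtain
\[
\E\{\|\widehat\mu_n-\mu\|_I^2\}\leq9d_{j_I}^2+9\sum_{j\geq j_I}e^{-4(j+1)}8^{j+1}d_0^2\lesssim d_{j_I}^2.
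\]
The risk of $\widehat\mu_n$ is the average of the left-hand side over the $q$ cells. Now
\[
d_j^2\lesssim(j+1)2^{2j/3}\left\{n^{-1}+(nm)^{-2r/(2r+1)}\right\}+(j+1)^{1-1/p}4^jq^{-2r}n^{-(1-1/p)}.
\]
By \eqref{eq:tau}, the average of $2^{pj_I}$ over the cells is bounded, and in particular $j_I+1\lesssim\log(2q)$. The average of $(j_I+1)2^{2j_I/3}$ is therefore bounded. The average of $(j_I+1)^{1-1/p}4^{j_I}$ is bounded for $p>2$, and it is at most $C\{\log(2q)\}^{1/2}$ for $p=2$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We return to the original time scale. We use two standard tools, see \citet[Theorems 2.12 and 2.5]{T:2009}, in which divergence means the Kullback--Leibler divergence between the laws of the whole sample.
\begin{itemize}
\item[(L1)] Let $f_1,\ldots,f_Q$ have disjoint supports and equal norms. Consider models with means $\sum_{k\in\Theta}f_k$, for $\Theta\subset\{1,\ldots,Q\}$. If the divergence of model $\Theta\cup\{k\}$ from model $\Theta$ is always at most $1/2$, then the maximal risk of any estimator is at least $cQ\|f_1\|_2^2$.
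\item[(L2)] Consider models $0,\ldots,Q$, with $Q\geq2$, whose means are at mutual distance at least $d$. If the divergence of each from model $0$ is at most $(\log Q)/16$, then the maximal risk of any estimator is at least $cd^2$.
\end{itemize}
Fix a non-zero, infinitely differentiable $\beta$ with support in $(0,1)$. Given $Q$, let $\beta_k(t)=\beta(Qt-k+1)$, which is supported in $E_k=[(k-1)/Q,k/Q)$. Below, $c_0$ is a sufficiently small constant.

For the first term of \eqref{eq:rate}, let the errors be zero and let $X$ be the constant $\pm M$ with probabilities $(1\pm\theta)/2$, where $\theta\in\{0,(4n)^{-1/2}\}$. The divergence is at most $n\theta^2\leq1/4$, and (L1) with $Q=1$ gives the bound $c/n$.

For the second term, let the errors be independent $N(0,1/4)$ variables, which satisfy (A4). Take $Q=\lceil(nm)^{1/(2r+1)}\rceil$ and the non-random curve $X=c_0Q^{-r}\sum_{k\in\Theta}\beta_k$. The divergences in (L1) are at most $Cc_0^2nmQ^{-2r-1}\leq1/2$, and we obtain the bound $c(nm)^{-2r/(2r+1)}$.

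For the third term take $Q=2q$. Given $H>0$ and $\pi\in(0,1]$, let $\xi_1,\ldots,\xi_Q$ be independent Bernoulli variables with parameter $\pi$, and set
\[
X=H\sum_{k\in\Theta}\xi_k\beta_k,\qquad\zeta(t)=H\varepsilon(t)\sum_{k=1}^Q\beta_k(t),\qquad\Pr(\varepsilon(t)=x)=\tfrac78\,15^{-|x|},\quad x\in\mathbb Z.
\]
If $q=m$, we take the $\varepsilon(t)$ to be independent. If $q<m$, then $1/Q\leq\delta$, and we take $\varepsilon$ to be constant on each $E_k$ and independent between these intervals. In both cases (A3)--(A5) hold. The mean is $\pi H\sum_{k\in\Theta}\beta_k$, and (A1) holds provided that
\begin{equation}
\label{eq:budget}
\pi H^p|\Theta|Q^{rp-1}\leq c_0.
\end{equation}

The data are a function of the sampling points and of the integers $\xi_{ik}\Ind(k\in\Theta)+\varepsilon_i(T_{ij})$, for $T_{ij}\in E_k$. Given the sampling points, these integers form independent blocks indexed by $(i,k)$. Consider a block with $n_{ik}$ points. Its law is some $\mathbb P_0$ if $k\notin\Theta$, and $(1-\pi)\mathbb P_0+\pi\mathbb P_1$ if $k\in\Theta$, where $\mathbb P_1$ is obtained from $\mathbb P_0$ by adding one to all entries. The likelihood ratio $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ is at most $15^{n_{ik}}$ if $q=m$, and at most $15$ if $q<m$. The divergence of the mixture from $\mathbb P_0$ is at most its $\chi^2$-divergence, which is at most $\pi^2$ times this bound. For $q=m$ we have $\E\{15^{n_{ik}}\}=(1+7/m)^m\leq e^7$. In both cases, the divergence of model $\Theta\cup\{k\}$ from model $\Theta$ is therefore at most $e^7n\pi^2$.

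Take $\pi=c_0n^{-1/2}$ and $H^p=c_0Q^{-rp}/\pi$. Then \eqref{eq:budget} holds for every $\Theta$, and (L1) gives the bound
\[
c\pi^2H^2\asymp q^{-2r}n^{-(1-1/p)}.
\]
This settles $p>2$. For $p=2$ and $\log Q\leq n$, use only the sets with $|\Theta|\leq1$, and take $\pi=c_0\{(\log Q)/n\}^{1/2}$ and $H^2=c_0Q^{1-2r}/\pi$. Again \eqref{eq:budget} holds, and (L2) gives the bound
\[
c\pi^2H^2/Q\asymp q^{-2r}\{\log(2q)/n\}^{1/2}.
\]
For $p=2$ and $\log Q>n$, the third term is at most $q^{-2r}\log(2q)/n\lesssim n^{-1}$, and there is nothing more to prove.

The errors used for the first two terms are independent and identically distributed. For the remaining term in the second assertion, compare $X=0$ with the constant curve $X=H\xi_1$. Let $\zeta_{ij}=H\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent with the above law. By the same argument the divergence is at most $15^mn\pi^2$. With $\pi=c_0(15^mn)^{-1/2}$ and $H=M\pi^{-1/p}$, (L1) with $Q=1$ gives the bound $c(15^mn)^{-(1-1/p)}$.
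\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:1} and \ref{cor:2}]
By Theorems~\ref{thm:upper} and \ref{thm:lower} it suffices to compare the terms of \eqref{eq:rate}. The second term exceeds the first exactly when $m<n^{1/(2r)}$. For $p=2$ and $q=m$, the ratio of the third term to the second is
\[
\left[n^{2r-1}\{\log(2m)\}^{2r+1}m^{-8r^2}\right]^{1/(4r+2)}.
\]
This ratio decreases in $m$ and is of order one at $m=\max(m_*,1)\lesssim n^{1/(2r)}$, which gives the three regimes. The other claims of Corollary~\ref{cor:1} follow because $1-1/p-2r/(2r+1)$ has the sign of $p-(2r+1)$. For identically distributed errors we use the second assertion of Theorem~\ref{thm:lower}.

For $p=2$ the third term is $O(n^{-1})$ if and only if $n=O\{q^{4r}/\log(2q)\}$, that is, if and only if $(n\log n)^{1/(4r)}=O(q)$. When $n^{1/(2r)}=O(m)$, this is the stated condition on $\delta$. For $\delta=1$ we have $q=1$, and the third term is of order $n^{-1/2}$ and dominates the other two.
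\end{proof}

\end{document}
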